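# A Direct Proof of Convergence for a Domain Decomposition Method for Optimal Control of Poisson's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the convergence theorem of Gunzburger and Lee for their nonoverlapping domain decomposition of a regularized control problem for Poisson's equation. The controls are measured in the inner product defined by the objective functional, and each of the two parameter limits is then obtained by testing an Euler equation with the error. No weak convergence, subsequences, or compactness are used. As in the original proof, the subdomains are assumed to have the usual Poincaré, trace, and gluing properties, and the optimal state to have a square integrable interface flux. These assumptions hold for Lipschitz decompositions. Convergence of the associated gradient method is also proved. When the adjoint state also has a square integrable flux, an error estimate is obtained for the simultaneous limit.

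**Keywords**—Optimal control, Nonoverlapping domain decomposition, Penalty methods, Orthogonal projection.

## 1. INTRODUCTION

We give a direct proof that the domain decomposition method of Gunzburger and Lee [1] recovers the solution of the control problem to which it is applied. The method solves Poisson's equation separately on two subdomains and treats the Neumann datum on the interface as an additional control. Two terms are added to the objective functional:

- the squared norm of the interface control, with weight $\delta$; and
- the squared norm of the jump of the state across the interface, with weight $1/\sigma$.

The main result of [1], stated there as Theorems 4 and 5, is that the original optimal solution is recovered by letting first $\sigma\to0$ and then $\delta\to0$.

The proof in [1] follows the compactness method. For each limit, one bounds the minimizers, extracts a weakly convergent subsequence, passes to the limit in the constraints and in the functional, and identifies the limit by uniqueness. A further argument is then needed to obtain convergence in norm. Here, each limit is settled by one identity for the squared error. For $\delta\to0$, the Cauchy–Schwarz inequality finishes the proof and gives a rate. For $\sigma\to0$, one needs in addition only that the range of an adjoint operator is dense in the orthogonal complement of the kernel. No result of [1] is used.

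The Hilbert space ideas are classical. Our contribution is the reduction of the theorem to them, and the estimates that result. (The decomposition strategy comes from [2]. Quadratic penalties are analyzed in finite dimensions in [3] and in Hilbert spaces in [4]. The abstract fact behind the limit $\sigma\to0$ is that $\sigma(\sigma I+B^*B)^{-1}$ tends strongly to the projection onto $\ker B$; see [5] for the spectral approach and [6, Chapter VIII] for the approach by density. Our proof of it borrows the approximate source conditions of Hofmann; see [7]. The use of a flux to bound a penalty error, as in Section 3, goes back at least to [8].)

The paper is arranged in the following way. In Section 2.1, we state the problems and assumptions. Sections 2.2 and 2.3 contain the whole proof of the main result, including existence and uniqueness. In Section 2.4, we treat the optimality system and the gradient method. Finally, in Section 3, we let the two parameters vanish together.

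## 2. THE REGULARIZED OPTIMIZATION PROBLEMS

### 2.1. The Model Problems

A bounded open set $\Omega\subset\mathbb R^2$, with boundary $\Gamma$, is cut into disjoint open subdomains $\Omega_1$ and $\Omega_2$ along an interface $\Gamma_0=\overline\Omega_1\cap\overline\Omega_2$. Put $\Gamma_i=\overline\Omega_i\cap\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the subscript $\Gamma_0$ for those of $L^2(\Gamma_0)$. Let

$$
V=\{v\in L^2(\Omega):\ v_i=v|_{\Omega_i}\in H^1(\Omega_i)\text{ and }v_i=0\text{ on }\Gamma_i,\ i=1,2\},
$$

$$
\|v\|_1^2=\sum_{i=1}^2\|v_i\|_{H^1(\Omega_i)}^2,\qquad a(u,v)=\sum_{i=1}^2\int_{\Omega_i}\nabla u_i\cdot\nabla v_i\,d\Omega,\qquad [v]=(v_1-v_2)|_{\Gamma_0}.
$$

Throughout, we assume that *$a$ is coercive on $V$, and that $v\mapsto[v]$ is a bounded map from $V$ to $L^2(\Gamma_0)$ with kernel $H_0^1(\Omega)$.* These are the Poincaré, trace, and gluing properties on which [1] also relies. They hold for a *Lipschitz decomposition*, by which we mean that $\Omega$, $\Omega_1$, and $\Omega_2$ are Lipschitz domains and that $\Gamma_1$ and $\Gamma_2$ have positive length.

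For $f\in L^2(\Omega)$, let $Gf\in H_0^1(\Omega)$ be the solution $u$ of the Dirichlet problem

$$
a(u,v)=(f,v),\qquad\forall\,v\in H_0^1(\Omega).\tag{1}
$$

The subdomain problems are $-\Delta u_i=f$ in $\Omega_i$, $u_i=0$ on $\Gamma_i$, and $\partial u_1/\partial n_1=-\partial u_2/\partial n_2=g$ on $\Gamma_0$. Together, they have the weak form

$$
a(u,v)=(f,v)+(g,[v])_{\Gamma_0},\qquad\forall\,v\in V.\tag{2}
$$

Let $X=L^2(\Omega)\times L^2(\Gamma_0)$, with its usual inner product $(\cdot,\cdot)_X$. For $x=(f_x,g_x)\in X$, let $u_x\in V$ be the solution of (2) with these data, and set

$$
Bx=[u_x],\qquad N=\ker B.
$$

By the Lax–Milgram theorem, these linear maps are well defined and

$$
\|Gf\|_1\le C\|f\|,\qquad \|u_x\|_1+\|Bx\|_{\Gamma_0}\le C\|x\|_X,\tag{3}
$$

where $C$ depends only on the domains.

We call $g\in L^2(\Gamma_0)$ a *flux* of $u=Gf$ if $g=\partial u/\partial n_1=-\partial u/\partial n_2$ in the sense of Green's formula, i.e., if (2) holds. Then

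$$
x\in N\iff u_x=Gf_x\iff g_x\text{ is a flux of }Gf_x.\tag{4}
$$

Indeed, if $Bx=0$, then $u_x\in H_0^1(\Omega)$ and (2) restricts to (1). Conversely, $Gf_x$ has no jump. The second equivalence is the definition of a flux.

Fix $U\in L^2(\Omega)$ and $\gamma>0$, and let

$$
\mathcal J(u,f)=\frac12\|u-U\|^2+\frac\gamma2\|f\|^2.
$$

For $\delta,\sigma>0$, we consider three problems, numbered as in [1].

PROBLEM 1. Minimize $\mathcal J(Gf,f)$ over $f\in L^2(\Omega)$.

PROBLEM 1.5. Minimize $\mathcal J(u_x,f_x)+\frac\delta2\|g_x\|_{\Gamma_0}^2$ over $x\in N$.

PROBLEM 3. Minimize $\mathcal J(u_x,f_x)+\frac\delta2\|g_x\|_{\Gamma_0}^2+\frac1{2\sigma}\|Bx\|_{\Gamma_0}^2$ over $x\in X$.

Problem 1 is the given problem and Problem 3 is its decomposed form. By (4), Problem 1.5 is Problem 1 with a penalty on the flux, which is how it is defined in [1]. (Formula (7) of [1] prints a sum over $i$ in front of the $\delta$ term. We count that term once, as the optimality system of [1] does. Counting it twice only replaces $\delta$ by $2\delta$.)

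### 2.2. The Existence of Optimal Solutions

We give $X$ the inner product

$$
\langle x,y\rangle=(u_x,u_y)+\gamma(f_x,f_y)+\delta(g_x,g_y)_{\Gamma_0},\qquad |x|^2=\langle x,x\rangle .
$$

By (3), for each $\delta>0$, the norm $|\cdot|$ is equivalent to $\|\cdot\|_X$, and $N$ is closed.

THEOREM 1. *Problems 1, 1.5, and 3 have unique solutions $f^*$, $x^\delta$, and $x^{\sigma,\delta}$. With $u^*=Gf^*$, they are characterized by*

$$
(u^*,Gh)+\gamma(f^*,h)=(U,Gh),\qquad\forall\,h\in L^2(\Omega),\tag{5}
$$

$$
x^\delta\in N,\qquad\langle x^\delta,y\rangle=(U,u_y),\qquad\forall\,y\in N,\tag{6}
$$

$$
\langle x^{\sigma,\delta},y\rangle+\frac1\sigma(Bx^{\sigma,\delta},By)_{\Gamma_0}=(U,u_y),\qquad\forall\,y\in X.\tag{7}
$$

PROOF. Up to a constant, each functional has the form $\frac12q(z,z)-\ell(z)$, where $q$ and $\ell$ are the forms on the left and right of the corresponding equation. By (3), $q$ is a complete inner product and $\ell$ is bounded. The Riesz representation theorem gives a unique $z_0$ with $q(z_0,\cdot)=\ell$. The functional then equals $\frac12q(z-z_0,z-z_0)$ plus a constant, so $z_0$ is its only minimizer, local or global. ∎

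We write $(u^\delta,f^\delta,g^\delta)$ and $(u^{\sigma,\delta},f^{\sigma,\delta},g^{\sigma,\delta})$ for the states and controls belonging to $x^\delta$ and $x^{\sigma,\delta}$.

### 2.3. Convergence as Each Parameter Vanishes

The next two theorems contain Theorems 4 and 5 of [1], respectively. The hypothesis of the first is used tacitly in [1], where the proof begins by taking $g^*=\partial u^*/\partial n_1$ as an element of $L^2(\Gamma_0)$. We return to it in Remarks 1 and 2.

THEOREM 2. *Suppose that $u^*$ has a flux $g^*\in L^2(\Gamma_0)$. Then*

$$
\|f^\delta-f^*\|\le\sqrt{\delta/\gamma}\,\|g^*\|_{\Gamma_0},\qquad \|u^\delta-u^*\|_1\le C\sqrt{\delta/\gamma}\,\|g^*\|_{\Gamma_0}.
$$

*In particular, both errors tend to zero with $\delta$.*

PROOF. Let $x^*=(f^*,g^*)$ and $e=x^\delta-x^*$. By (4), both lie in $N$, with states $u^*$ and $u_e=Gf_e$. Equation (6) gives $\langle x^\delta,e\rangle=(U,u_e)$, and (5) with $h=f_e$ gives $\langle x^*,e\rangle=(U,u_e)+\delta(g^*,g_e)_{\Gamma_0}$. Subtracting,

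$$
|e|^2=-\delta(g^*,g_e)_{\Gamma_0}\le\sqrt\delta\,\|g^*\|_{\Gamma_0}\,|e|.
$$

Both estimates follow, since $\sqrt\gamma\,\|f_e\|\le|e|$ and $\|u_e\|_1\le C\|f_e\|$. ∎

THEOREM 3. *Fix $\delta>0$. Then, as $\sigma\to0$,*

$$
\|u^{\sigma,\delta}-u^\delta\|_1+\|f^{\sigma,\delta}-f^\delta\|+\|g^{\sigma,\delta}-g^\delta\|_{\Gamma_0}\to0.
$$

PROOF. Define $r\in X$, independent of $\sigma$, by $\langle r,y\rangle=(U,u_y)-\langle x^\delta,y\rangle$ for all $y\in X$. Taking adjoints and orthogonal complements with respect to $\langle\cdot,\cdot\rangle$, we see from (6) that

$$
r\in(\ker B)^\perp=\overline{\operatorname{ran}B^*}.
$$

Let $e=x^{\sigma,\delta}-x^\delta$, so that $Be=Bx^{\sigma,\delta}$. For any $\mu\in L^2(\Gamma_0)$, equation (7) with $y=e$ gives

$$
|e|^2+\frac1\sigma\|Be\|_{\Gamma_0}^2=\langle r,e\rangle=\langle r-B^*\mu,e\rangle+(\mu,Be)_{\Gamma_0}.
$$

By the Cauchy–Schwarz inequality, the right side is at most $(|r-B^*\mu|^2+\sigma\|\mu\|_{\Gamma_0}^2)^{1/2}$ times the square root of the left side. Hence

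$$
|e|^2+\frac1\sigma\|Be\|_{\Gamma_0}^2\le|r-B^*\mu|^2+\sigma\|\mu\|_{\Gamma_0}^2 .
$$

Thus $\limsup_{\sigma\to0}|e|\le\inf_\mu|r-B^*\mu|=0$. The controls therefore converge in $X$, and the states converge by (3). ∎

This completes the proof of the main result: if $u^*$ has a flux, then

$$
\lim_{\delta\to0}\ \lim_{\sigma\to0}\ (u^{\sigma,\delta},f^{\sigma,\delta})=(u^*,f^*)\qquad\text{in the norm of }V\times L^2(\Omega).
$$

The following remarks concern only the flux hypothesis.

REMARK 1. For a Lipschitz decomposition, every $Gf$ has a flux, so the hypothesis is automatic. This follows from two facts about a bounded Lipschitz domain $D$ and a function $w$ with $\Delta w\in L^2(D)$:

- if $w\in H_0^1(D)$, then $w\in H^{3/2}(D)$ [9, Theorem B]; and
- if $w\in H^{3/2}(D)$, then its normal derivative lies in $L^2(\partial D)$ [10, (1.14)].

Applying the first on $\Omega$ and the second on each $\Omega_i$, we obtain $h_1,h_2\in L^2(\Gamma_0)$ such that

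$$
a(Gf,v)=(f,v)+(h_1,v_1)_{\Gamma_0}+(h_2,v_2)_{\Gamma_0},\qquad\forall\,v\in V.
$$

Test functions $v\in C_0^\infty(\Omega)$ show that $h_2=-h_1$ on $\Gamma_0\cap\Omega$. On the rest of $\Gamma_0$, the traces $v_1$ and $v_2$ vanish. Hence $h_1$ is a flux.

REMARK 2. The same computation proves convergence as $\delta\to0$ in every case in which it is true, whether or not $u^*$ has a flux. For any $z\in N$ and $e=x^\delta-z$, equations (5) and (6) give

$$
|e|^2=(u^*-u_z,u_e)+\gamma(f^*-f_z,f_e)-\delta(g_z,g_e)_{\Gamma_0}.
$$

Since $u^*-u_z=G(f^*-f_z)$, it follows that

$$
\gamma\|f^\delta-f_z\|^2\le|e|^2\le(C^2+\gamma)\|f^*-f_z\|^2+\delta\|g_z\|_{\Gamma_0}^2 .
$$

Thus $f^\delta\to f^*$ in $L^2(\Omega)$, and so $u^\delta\to u^*$ in $H^1(\Omega)$, provided that $f^*$ lies in the closure of $\{f_z:z\in N\}$. This condition is also necessary, because $x^\delta\in N$.

### 2.4. The Optimality System and a Gradient Method

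For $x\in X$, define the adjoint state $\lambda_x\in V$ by

$$
a(\lambda_x,v)=(u_x-U,v)+\frac1\sigma(Bx,[v])_{\Gamma_0},\qquad\forall\,v\in V,\tag{8}
$$

and put $d(x)=(\gamma f_x+\lambda_x,\ \delta g_x+[\lambda_x])$. The optimality system of [1] consists of (2), (8), and $d(x)=0$. The gradient method of [1], with step sizes $\alpha_n$, is

$$
x^{(n+1)}=x^{(n)}-\alpha_n\,d(x^{(n)}).\tag{9}
$$

Let $A$ be the self-adjoint operator on $(X,(\cdot,\cdot)_X)$ defined by

$$
(Ax,y)_X=\langle x,y\rangle+\frac1\sigma(Bx,By)_{\Gamma_0}.
$$

Then $mI\le A\le MI$, where $m=\min\{\gamma,\delta\}$ and $M$ is any upper bound for $\|A\|$. By (3), one may take $M=\max\{\gamma,\delta\}+C^2(1+1/\sigma)$.

THEOREM 4. *The only solution of $d(x)=0$ is $x^{\sigma,\delta}$. If the $\alpha_n$ lie in a compact subinterval of $(0,2/M)$, then (9) converges geometrically to $x^{\sigma,\delta}$ from every starting point in $X$.*

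PROOF. Test equation (2) for $u_y$ with $\lambda_x$, and (8) with $u_y$. This gives

$$
(f_y,\lambda_x)+(g_y,[\lambda_x])_{\Gamma_0}=(u_x-U,u_y)+\frac1\sigma(Bx,By)_{\Gamma_0}.
$$

Hence $(d(x),y)_X=(Ax,y)_X-(U,u_y)$, and (7) shows that $d(x)=A(x-x^{\sigma,\delta})$. The first assertion follows. Each step of (9) multiplies the error by $I-\alpha_nA$, whose norm is at most $\max\{|1-\alpha_nm|,|1-\alpha_nM|\}$. This is bounded by a constant less than one. ∎

Since $m\le M$, the theorem covers the range of step sizes below $2m/M^2$ treated in [1].

## 3. CONVERGENCE AS BOTH PARAMETERS VANISH

In a computation, $\delta$ and $\sigma$ are small at the same time. When the adjoint state of Problem 1 also has a flux, we can compare Problem 3 directly with Problem 1. By Remark 1, the following theorem applies to every Lipschitz decomposition.

THEOREM 5. *Suppose that $u^*$ and $p=G(U-u^*)$ have fluxes $g^*$ and $\mu^*$ in $L^2(\Gamma_0)$, and put $R=\delta\|g^*\|_{\Gamma_0}^2+\sigma\|\mu^*\|_{\Gamma_0}^2$. Then, for all $\delta,\sigma>0$,*

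$$
\|u^{\sigma,\delta}-u^*\|^2+\gamma\|f^{\sigma,\delta}-f^*\|^2+\delta\|g^{\sigma,\delta}-g^*\|_{\Gamma_0}^2+\frac1\sigma\big\|[u^{\sigma,\delta}]\big\|_{\Gamma_0}^2\le R,\tag{10}
$$

$$
a(u^{\sigma,\delta}-u^*,u^{\sigma,\delta}-u^*)\le\left(\frac1{\sqrt\gamma}+\sqrt{\frac\sigma\delta}\right)R.\tag{11}
$$

*In particular, the $L^2(\Omega)$ errors in $u$ and $f$ are $O(\sqrt{\delta+\sigma})$. If $\sigma/\delta$ remains bounded, then $\|u^{\sigma,\delta}-u^*\|_1=O(\sqrt\delta)$.*

PROOF. By (5), $\gamma(f^*,h)=(U-u^*,Gh)=a(p,Gh)=(p,h)$ for all $h$, so $p=\gamma f^*$. Let $x^*=(f^*,g^*)\in N$ and $e=x^{\sigma,\delta}-x^*$. Testing equation (2) for $u_e$ with $p$, and then using the flux of $p$, we find

$$
\gamma(f^*,f_e)=a(u_e,p)=(U-u^*,u_e)+(\mu^*,Be)_{\Gamma_0}.
$$

Therefore, (7) with $y=e$ gives

$$
|e|^2+\frac1\sigma\|Be\|_{\Gamma_0}^2=(U,u_e)-\langle x^*,e\rangle=-\delta(g^*,g_e)_{\Gamma_0}-(\mu^*,Be)_{\Gamma_0}.
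$$

The right side is at most $\sqrt R$ times the square root of the left side, which proves (10). Finally, (2) gives

$$
a(u_e,u_e)=(f_e,u_e)+(g_e,Be)_{\Gamma_0}\le\|f_e\|\,\|u_e\|+\|g_e\|_{\Gamma_0}\|Be\|_{\Gamma_0}.
$$

Bounding each of the four norms by (10) yields (11). The last assertion follows from the coercivity of $a$. ∎
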